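# Connectedness and surface area of sample simplicial depth regions for elliptical distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For elliptical distributions, the trimmed regions of the sample simplicial depth converge to ellipsoids. We ask whether they also acquire the connectedness and surface area of their limits. The level is fixed, and the distribution has a finite mean and a positive, continuous, nonincreasing generator. In dimension $d\ge2$ the sample region has of the order of $n^{d(d-1)}$ components. With its lower-dimensional parts discarded, it is almost surely connected for all large $n$ when $d=2$, but has $n^{(d-2)(d+1/2)+o(1)}$ components, in probability, when $d\ge3$. For both versions of the region, the area of the contour converges in probability to an explicit multiple, greater than one, of the area of the ellipsoid. The proofs rest on a high-frequency bound for the characteristic function of the sample depth.

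*Key words and phrases.* Simplicial depth, sample depth contours, connected components, surface area, elliptical distributions, $U$-statistics.

## 1. Introduction

Depth contours are used to display the shape of multivariate data, so it matters which features of a population contour are reproduced by its sample version. Zuo and Serfling (2000) consider both the structure and the convergence of depth-trimmed regions. For the simplicial depth of Liu (1990), they note that the regions of a discrete distribution can be disconnected. They also show that the sample regions of an elliptical distribution converge to ellipsoids. An empirical distribution is discrete, so these two statements leave a question between them. *Does a large elliptical sample have connected simplicial depth regions, bounded by contours of about the right area?*

Convergence of depth regions as sets is also treated by He and Wang (1997) and Dyckerhoff (2016). Sharper results for the halfspace depth are due to Brunel (2019) and Ilienko, Molchanov and Turin (2023). Halfspace depth regions are convex, which settles our question for them. For the simplicial depth, limit theorems for the depth function are given by Dümbgen (1992), Arcones and Giné (1993) and Nagy, Wendler and Jentsch (2026). Burr, Rafalin and Souvaine (2003) exhibit irregular finite configurations and propose a modified definition. As far as we know, neither the number of components nor the area has been determined for random samples.

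We answer the question for elliptical distributions satisfying condition E below, at any fixed level strictly between zero and the maximal depth. Section 2 collects the needed properties of the simplicial depth. In Section 3 we show that the sample region has of the order of $n^{d(d-1)}$ components (Theorem 3.1). Its *solid part*, the closure of its interior, is eventually connected in the plane (Theorem 3.2). In every higher dimension the solid part has polynomially many components, and we find the exponent (Theorem 3.3). For trivariate normal data it is $7/2$.

In Section 4 we find the limit of the area of the sample contour, which always exceeds the population value (Theorem 4.1).

Appendix A contains the proofs. They require control of the distribution of the sample depth on intervals of length about $n^{-d-1/2}$, which Appendix B provides.

## 2. Key properties of the simplicial depth

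Let $d\ge2$, and let $X_1,X_2,\dots$ be independent with density $f(x)\propto h((x-\mu)'\Sigma^{-1}(x-\mu))$ on $\mathbf R^d$. We assume throughout:

**E.** The generator $h$ is positive, continuous and nonincreasing on $[0,\infty)$, and $E\|X_1\|<\infty$.

Let $N(x)$ be the number of closed $d$-simplices with vertices among $X_1,\dots,X_n$ that contain $x$. The simplicial depth and its sample version are
$$SD(x)=P(x\in\operatorname{conv}(X_1,\dots,X_{d+1})),\qquad SD_n(x)=N(x)\Big/\binom n{d+1}.$$
The maximum of $SD$ is $SD(\mu)=2^{-d}$, and $SD$ vanishes at infinity [Liu (1990)]. We fix $\alpha\in(0,2^{-d})$.

**Definition 2.1.** The population and sample *trimmed regions* are $D^\alpha=\{SD\ge\alpha\}$ and $D_n^\alpha=\{SD_n\ge\alpha\}$. The *solid region* $S_n^\alpha$ is the closure of the interior of $D_n^\alpha$.

The hyperplanes spanned by the data divide $\mathbf R^d$ into open cells, and $S_n^\alpha$ is the union of the closures of the cells of depth at least $\alpha$. It is therefore the same whether one counts closed simplices, counts open simplices, or averages the two counts.

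By affine equivariance we take $\mu=0$ and $\Sigma=I$, returning to general $\Sigma$ only for areas. We use two properties.

**Jumps.** Call the convex hull of $d$ observations a *facet*, and that of $d-1$ observations a *ridge*. For a unit vector $u$, put
$$n^\pm(x,u)=\#\{i\le n:\pm u\cdot(X_i-x)>0\},\qquad M(x,u)=n^+(x,u)-n^-(x,u).$$
Then $EM(x,u)=-n\beta(u\cdot x)$, where $\beta(s)=2P(u\cdot X_1\le s)-1$. The function $\beta$ is odd and has a positive continuous derivative.

Suppose that $v$ lies on no ridge, and that the facets through $v$ have normals $u_1,\dots,u_k$. Write $n_j^\pm=n^\pm(v,u_j)$. A simplex with $v$ on its boundary has exactly one of these facets as a face. Hence, for $y$ near $v$,
$$N(y)=N(v)-\sum_j\Big(n_j^-\,\mathbf 1\{u_j\cdot(y-v)>0\}+n_j^+\,\mathbf 1\{u_j\cdot(y-v)<0\}\Big).\tag{1}$$
In particular, crossing a facet at $x$ toward its normal $u$ changes $N$ by $M(x,u)$.

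**Intensity of facets.** With $H=x+u^\perp$, define
$$\lambda(x,u)=(d-1)!\int_{H^d}\mathbf 1\{x\in\operatorname{conv}(y)\}\operatorname{vol}_{d-1}(\operatorname{conv}(y))\prod_{i=1}^df(y_i)\,dy.\tag{2}$$
This function is positive and even in $u$. It is continuous by dominated convergence, since $(1+\|y\|)f(y)$ is integrable over hyperplanes and $f$ is radially nonincreasing. For $T=\operatorname{conv}(X_1,\dots,X_d)$ with normal $u_T$, the Blaschke–Petkantschin formula [Schneider and Weil (2008), Section 7.2] gives
$$E\sum_\pm\int_T\Phi(x,\pm u_T)\,dx=\iint\Phi(x,u)\lambda(x,u)\,du\,dx,\qquad\Phi\ge0,\tag{3}$$
where $du$ is surface measure.

The distributional gradient of the indicator of a simplex is the inner normal times area measure on its boundary. Taking expectations and using (3), we find that $SD$ is continuously differentiable, with
$$\nabla SD(x)=-\frac{d+1}2\int u\,\beta(u\cdot x)\lambda(x,u)\,du.\tag{4}$$
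The radial derivative is thus negative for $x\ne0$, and $D^\alpha$ is a ball. We denote its radius by $r$, and the value of $\|\nabla SD\|$ on its boundary by $\gamma$.

## 3. Connectedness of sample regions

Write $\operatorname{comp}(B)$ for the number of connected components of $B$. Constants may depend on $d$, $h$ and $\alpha$. We begin with the region as usually defined.

**Theorem 3.1.** *Assume* E *and* $0<\alpha<2^{-d}$. *For some* $c,C>0$,
$$P\big(\operatorname{comp}(D_n^\alpha)\ge cn^{d(d-1)}\big)\to1,\qquad E\operatorname{comp}(D_n^\alpha)\le Cn^{d(d-1)}.$$

The lower bound is attained by isolated points, which disappear on passing to the solid region. In the plane this restores connectedness.

**Theorem 3.2.** *Assume* E, $d=2$ *and* $0<\alpha<1/4$. *Then* $P(S_n^\alpha\text{ is disconnected})=O(n^{-1-c})$ *for some* $c>0$. *Hence, almost surely,* $S_n^\alpha$ *is connected for all large* $n$.

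In higher dimensions it does not.

**Theorem 3.3.** *Assume* E, $d\ge3$ *and* $0<\alpha<2^{-d}$. *Put* $\nu=(d-2)(d+\frac12)$. *Then*
$$\lim_{c\downarrow0}\liminf_{n\to\infty}P\big(\operatorname{comp}(S_n^\alpha)\ge cn^\nu\big)=1,\qquad E\operatorname{comp}(S_n^\alpha)\le Cn^\nu(\log n)^{2d+1}.$$
*In particular,* $\log\operatorname{comp}(S_n^\alpha)/\log n\to\nu$ *in probability.*

**Remarks 3.1.** (i) The mechanism is as follows. By (1), depth increases toward the side of a facet that holds most of the data. This is the side containing the center, unless the hyperplane passes within about $n^{-1/2}$ of it. If $d$ such nearly radial facets bound a thin cone opening outward, and each has its majority on the side of the cone, the tip of the cone can be a separate component. For $d\ge3$ the $d$ counts have a nondegenerate joint limit law, and these majorities occur with positive probability. For $d=2$ the two halfplanes are almost complementary, and they rarely both hold a majority.

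(ii) Theorem 3.3 shows that no convention for points on the boundaries of simplices yields connected regions when $d\ge3$. We do not know whether the logarithmic factor is needed.

## 4. Convergence behavior of the area of sample contours

Area means $(d-1)$-dimensional Hausdorff measure. Fix a unit vector $e$, write $\beta_u=\beta(r|u\cdot e|)$ and $\lambda_u=\lambda(re,u)$, and define
$$\kappa=\frac{\int\beta_u\lambda_u\,du}{\int|u\cdot e|\,\beta_u\lambda_u\,du},\qquad\kappa^*=\frac{\frac12\int(1+\beta_u)\lambda_u\,du}{\int|u\cdot e|\,\beta_u\lambda_u\,du}.$$
These constants depend only on $d$, $h$ and $\alpha$, and they satisfy $1<\kappa<\kappa^*$.

**Theorem 4.1.** *Assume* E *and* $0<\alpha<2^{-d}$. *For arbitrary* $\mu$ *and* $\Sigma$,
$$\frac{\operatorname{area}(\partial S_n^\alpha)}{\operatorname{area}(\partial D^\alpha)}\to\kappa,\qquad\frac{\operatorname{area}(\partial D_n^\alpha)}{\operatorname{area}(\partial D^\alpha)}\to\kappa^*\qquad\text{in probability.}$$

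Near the center the first constant does not depend on the generator.

**Corollary 4.1.** *As* $\alpha\uparrow2^{-d}$, *we have* $\kappa^*\to\infty$ *and*
$$\kappa\to\frac{d\,\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}.$$
*This limit is* $4/\pi$ *for* $d=2$ *and* $3/2$ *for* $d=3$.

**Corollary 4.2.** *For a bivariate normal distribution, with* $\varphi$ *and* $\Phi$ *the standard normal density and distribution function,*
$$\kappa=\frac{\int_0^{\pi/2}(2\Phi(r\cos\theta)-1)\,\varphi(r\cos\theta)\,d\theta}{\int_0^{\pi/2}\cos\theta\,(2\Phi(r\cos\theta)-1)\,\varphi(r\cos\theta)\,d\theta}.$$

## Appendix A: Proofs

### A.1. Preliminaries

Put
$$t=\alpha\binom n{d+1},\qquad A=\{x:r/2\le\|x\|\le2r\},\qquad\eta=n^{-1/2}\log n.$$
The constants $c,C$ may change from line to line. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$, uniformly in the parameters present. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Component counts are bounded by a power of $n$, so such complements can be ignored.

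The inequality of Vapnik and Červonenkis (1971), applied to halfspaces, gives w.o.p.
$$\sup_{x,u}|M(x,u)+n\beta(u\cdot x)|\le n\eta.\tag{A.1}$$
On this event, for $x\in A$, we have $n^\pm(x,u)\ge c_0n$ with a constant $c_0>0$, and $M(x,u)\ge0$ implies $u\cdot x\le C\eta$.

Also, $\sup|SD_n-SD|\to0$ almost surely [Dümbgen (1992)]. One observation changes this supremum by $O(1/n)$, so by McDiarmid's (1989) inequality it is $o(1)$ w.o.p. Thus w.o.p. both sample regions lie between balls of radii $r\pm o(1)$.

We use three geometric facts.

**G1.** The flat spanned by at most $d$ observations has a bounded density with respect to the motion-invariant measure.

**G2.** Let $W$ be a fixed flat of dimension $k-1$, where $1\le k\le d-1$. The hyperplane spanned by $W$ and $d-k$ observations has a normal whose density, on the unit sphere orthogonal to $W$, is at most $C(1+\operatorname{dist}(0,W))$. Hence it passes within $\delta$ of a point $y$ with probability at most $C(1+\operatorname{dist}(0,W))\,\delta/\operatorname{dist}(y,W)$.

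**G3.** Let $v$ be a function of a specified set $V$ of observations. Almost surely, any simplex spanned by at most $d$ observations and containing $v$ in its relative interior has all its vertices in $V$.

G1 and G2 follow from the affine and linear Blaschke–Petkantschin formulas. In G1 the density at a $k$-flat is a constant times the integral over that flat of $\operatorname{vol}_k^{d-k}\prod f(y_i)$. It is bounded because $\int(1+s)^{d-k}s^{k-1}h(s^2)\,ds<\infty$ for $k\ge1$, and because $f$ is bounded for $k=0$. For G2, project along $W$, so that $W$ becomes a point $z$. The density is a similar integral of $|\det(y_i-z)|$, and this determinant is affine in $z$. For G3, a vertex outside $V$ would have to lie in the proper flat spanned by $v$ and the other vertices.

### A.2. The probability of a given level

Set $b=1/(60d(d+1))$, $b'=b/(20d)$ and
$$\ell=n^{d+b'/2},\qquad L=n^{d+b/2},\qquad w_0=n^{1/2-b'/2},\qquad\delta_0=n^{1-d-b}.$$
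In the next two lemmas a bounded number of observations are fixed at arbitrary positions. Let $N^\circ$ count the simplices formed by the others, so that $|N-N^\circ|\le Cn^d$.

Choose a real Schwartz function $\zeta$ whose Fourier transform equals $1$ on $[-1,1]$. Let $\bar\zeta(s)=(1+s^2)^{-1}$, and put
$$Z_\ell(x)=\ell^{-1}\zeta\big((N^\circ(x)-t)/\ell\big),\qquad\bar Z_\ell(x)=\ell^{-1}\bar\zeta\big((N^\circ(x)-t)/\ell\big).$$
Define $\bar Z_L$ in the same way.

**Lemma A.1.** *For each unit vector* $e$, *w.o.p.*
$$\int_{r/2}^{2r}(\bar Z_\ell+\bar Z_L)(se)\,ds\le Cn^{-d-1},\qquad\binom n{d+1}\int_{r/2}^{2r}Z_\ell(se)\phi(s)\,ds=\frac{\phi(r)}\gamma+o(1),$$
*uniformly over* $\phi$ *in any bounded equicontinuous family.*

**Proof.** Divide the segment into pieces of length about $\tau=n^{-1}\log^4n$. For each piece, consider the increment of $N^\circ$ across it and the number of simplices whose boundary meets it. By G1, these are $U$-statistics whose kernels are nonzero with probability $O(\tau)$.

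A normalized $U$-statistic with a bounded kernel of variance $O(\tau)$ deviates from its mean by more than $z$ with probability at most $2\exp(-cnz^2/(\tau+z))$ [Hoeffding (1963), Section 5]. Taking $z=\tau/\log n$, we get w.o.p., for all $s,s_0\in[r/2,2r]$,
$$N^\circ(se)-N^\circ(s_0e)=\binom n{d+1}\Big\{SD(se)-SD(s_0e)+O\big(|s-s_0|/\log n+\tau\big)\Big\}.$$
Choose $s_0=r+o(1)$ where $N^\circ$ passes $t$, and substitute $s=s_0+y\ell/\binom n{d+1}$. Then $(N^\circ-t)/\ell=-\gamma y+o(1)$ for bounded $y$, and its modulus is at least $c|y|-1$ throughout. Dominated convergence gives the assertions for $\ell$. The case of $L$ is the same. □

Call a random interval *stable* if it lies in $[t-Cn^d,t+Cn^d]$ and changing one observation moves its endpoints by $O(1)$. Call a bounded random variable *stable* if such a change alters it by $O(n^{-1/2})$.

**Lemma A.2.** *Let* $x,x'\in A$ *and* $\delta=\|x-x'\|$. *Let* $I,I'$ *be stable intervals of length at most* $w$, *where* $w\ge w_0$.

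(i) $P(N(x)\in I)\le Cw\,E\bar Z_\ell(x)$.

(ii) *If* $\delta\ge\delta_0$, *then*
$$P(N(x)\in I,\ N(x')\in I')\le Cw^2\max(1,n^{-b/2}/\delta)\,E[\bar Z_\ell(x)\bar Z_L(x')].$$

(iii) *If* $w\ge\sqrt n$, $\delta\ge n^{-b/2}$ *and* $\Xi\ge0$ *is stable, then*
$$E[\Xi\,\mathbf 1\{N(x)\in I,\ N(x')\in I'\}]=E[\Xi\,|I||I'|Z_\ell(x)Z_\ell(x')]+o(w^2)E[\bar Z_\ell(x)\bar Z_\ell(x')].$$
*The analogous formula holds for one point.*

**Proof.** Let $\mathcal F$ be the $\sigma$-field of Theorem B.1, and note that $N(x')$ is $\mathcal F$-measurable. The $\lceil n^{7db}\rceil$ movable observations of that theorem affect the endpoints of $I$ by $o(w_0)$. Hence $\mathbf 1_I$ lies between two smooth nonnegative functions $\phi$ that do not depend on those observations, are supported within $O(w_0)$ of the interval, and satisfy
$$\textstyle\int\phi=|I|+O(w_0),\qquad|\phi^{(k)}|\le C_kw_0^{-k}\quad(k\ge0).$$
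We treat $I'$ in the same way. Up to $o(1)$, we may also take $\Xi$ not to depend on the movable observations.

The integral of $|\hat\phi|$ over $|\theta|>n^{-1/2+b'}$ is negligible. With $\zeta_s=s^{-1}\zeta(\cdot/s)$, the transform of $\phi-\phi*\zeta_s$ vanishes for $|\theta|\le1/s$. Fourier inversion and Theorem B.1 give, up to an error negligible in $L^1$,
$$E[\phi(N(x))\mid\mathcal F]=E[(\phi*\zeta_s)(N(x))\mid\mathcal F],\qquad s\le n^{d+b}\delta.\tag{A.2}$$
Since $n^d=o(\ell)$,
$$(\phi*\zeta_\ell)(N(x))=|I|Z_\ell(x)+(O(w_0)+o(w))\bar Z_\ell(x).\tag{A.3}$$
Negligible errors are absorbed because $\bar Z_\ell,\bar Z_L\ge n^{-C}$.

For the one-point statements, use (A.2) with $b'$ in place of $b$, the origin in place of $x'$, and $s=\ell$. Then apply (A.3). For the two-point formula in (iii), use (A.2) with $s=\ell$ at $x$, use it again with $x$ and $x'$ interchanged, and apply (A.3) twice.

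For (ii), first use (A.2) at $x'$ with $s=\min(L,n^{d+b}\delta)$. This replaces the factor at $x'$ by at most $Cw(L/s)\bar Z_L(x')$. The one-point argument at $x$ moves only $\lceil n^{7db'}\rceil=o(L/n^d)$ observations, and these change $\bar Z_L(x')$ by at most a bounded factor. That argument therefore applies with this weight included, and gives (ii). □

**Lemma A.3.** *Let a point* $v$, *an event* $\mathcal E$ *and an interval* $I\subset[t-Cn^d,t+Cn^d]$ *be determined by* $k$ *specified observations. Suppose that multiplying these observations by* $\tau>0$ *multiplies* $v$ *by* $\tau$ *and preserves* $\mathcal E$. *If* $|I|\le w$ *and* $w\ge w_0$, *then*
$$P(\mathcal E,\ v\in A,\ N(v)\in I)\le Cwn^{-d-1}P(\mathcal E,\ \|v\|\le2r).$$

**Proof.** For $\tau\in[1/2,1]$ we have $f(y)\le f(\tau y)$, so
$$P(\mathcal E,\|v\|\in B)\le2^{kd}P(\mathcal E,\|v\|\in\tau B).$$
Averaging over $\tau$ shows that, on $\mathcal E$, the density of $\|v\|$ on $[r/2,2r]$ is at most $CP(\mathcal E,\|v\|\le2r)$. Now condition on the $k$ observations and apply Lemmas A.2(i) and A.1, noting that $E\bar Z_\ell(x)$ depends only on $\|x\|$. □

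### A.3. A law of large numbers

For $k=1$ or $k=d$, a *crossing* is an ordered $k$-tuple of oriented facets with disjoint vertex sets, together with a common point $v\in A$. Write $u=(u_1,\dots,u_k)$ for the normals. For $k=1$, a sum over crossings includes integration of $v$ over the facet.

For $k=1$ set $\chi=J=1$ and $\Lambda=\lambda$. For $k=d$ set $J(u)=|\det u|$, and let $\chi\in[0,1]$ be a continuous function of $v$ and the vertices that is positive exactly when:

- all vertices have norm less than $1/\varepsilon_0$;
- $|\det(y_1-v,\dots,y_d-v)|>\varepsilon_0$ for any $d$ vertices that do not form one of the $d$ facets;
- any $d-1$ vertices of one facet, regarded as vectors, span a parallelotope of volume greater than $\varepsilon_0$.

When $\chi>0$, every flat spanned by at most $d$ vertices, other than the $d$ facet hyperplanes, has distance at least $c$ from $v$. The flats spanned by the ridges of the $d$ facets also have distance at least $c$ from $0$.

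Let $\Lambda(x,u)$ be $\prod_j\lambda(x,u_j)$ with the weight $\chi$ inserted in the integrals (2). It is continuous and bounded for $x\in A$. If the $u_j$ are pairwise nonparallel, the determinants and volumes above are nonzero for almost all choices of vertices. By compactness we can fix $\varepsilon_0$ so that $\Lambda>0$ whenever $x\in A$ and $|u_i\cdot u_j|\le3/4$ for $i\ne j$.

For specified vertex sets, the Blaschke–Petkantschin formula gives
$$E\sum_{\text{orientations}}\chi\,\Phi(v,u)=\int_A\!\int\Phi(x,u)J(u)\Lambda(x,u)\,du\,dx.\tag{A.4}$$
For $k=d$, the factor $J$ is the Jacobian of $x\mapsto(u_j\cdot x)_j$.

We study sums
$$U=\sum_{\text{crossings}}\chi\,\Psi(v/\|v\|,u)\,\mathbf 1\{N(v)\in I(v,u)\},\qquad\Psi\ge0,$$
in three cases.

(a) $k=1$, $w=n$, and $\Psi$ is a continuous function of $u$. The interval $I$ is $[t+n^-,t+n^+)$ or $[t,t+\max(n^+,n^-))$.

(b) $k=d$, $w=n$, $\Psi=1$ and $I=[t,t+c_0n)$.

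(c) $k=d\ge3$, $w=\sqrt n$ and $I=t+\sum_jn_j^-+[0,\varepsilon\sqrt n)$ for a fixed $\varepsilon\in(0,1)$. The weight $\Psi$ is stable and vanishes unless $|u_j\cdot v|\le Cn^{-1/2}$ for all $j$.

In each case, w.o.p. $|I(x,u)|=w(\omega(x,u)+o(1))$ for a continuous nonrandom function $\omega$. Put $\pi_n=1$ in (a) and (b), and $\pi_n=n^{-(d+1)/2}$ in (c). The integral of $J$ over the normals allowed by $\Psi$ is $O(\pi_n)$. Let $m_n=n^{kd-d-1}w\pi_n$, which equals $1$, $n^{d(d-1)}$ and $n^\nu$ in the three cases.

**Lemma A.4.** *In each case* $E(U-\Upsilon)^2=o(m_n^2)$, *where*
$$\Upsilon=\frac{(d+1)!}{(d!)^k\gamma}\,n^{kd-d-1}w\int_{\|x\|=r}\int\Psi\,\omega\,J\,\Lambda\,du\,dx.$$

**Proof.** The variable $\Upsilon/m_n$ is stable. Condition on the vertices of a crossing and use the one-point form of Lemma A.2(iii) with $\Xi=\Psi\Upsilon/m_n$. By stability, the result depends on those vertices, to leading order, only through $(v,u)$. Integrate by (A.4), evaluate the radial integral by Lemma A.1, and sum over the $(1+o(1))(n^d/d!)^k$ choices of vertex sets. This gives $E[U\Upsilon]=E\Upsilon^2+o(m_n^2)$. It remains to obtain the same value for $EU^2$, which is a sum over pairs of crossings.

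*Pairs with no common vertex.* Apply (A.4) to both crossings, and write $\delta=\|x-x'\|$.

The range $\delta\ge n^{-b/2}$ contributes $E\Upsilon^2+o(m_n^2)$, by Lemmas A.2(iii) and A.1. The restriction on $\delta$ can be removed from the main term because it affects only a set of pairs of directions of measure $o(1)$.

By Lemmas A.2(ii) and A.1, the range $\delta_0\le\delta<n^{-b/2}$ contributes at most
$$Cm_n^2n^{-b/2}\iint\frac{de\,de'}{\max(\|e-e'\|,\delta_0)}\le Cm_n^2n^{-b/2}\log n.$$
By Lemma A.2(i), the range $\delta<\delta_0$ contributes at most $Cm_n^2\,\delta_0^dn^{d+1}/w=o(m_n^2)$.

*Pairs with $j\ge1$ common vertices.* Given all the vertices, Lemma A.2 bounds the probability that both level conditions hold by $Cw\,E\bar Z_\ell(v)\,q(\|v-v'\|)$, where
$$q(\delta)=1\quad(\delta<\delta_0),\qquad q(\delta)=\min(1,\,wn^{-d-b/2}/\delta)\quad(\delta\ge\delta_0).$$
The expected sum of $w\,E\bar Z_\ell(v)$ over allowed first crossings is $O(m_n)$. Fix the first crossing. Let $Q$ be the mean of $q$ over the new vertices of the second, restricted to $\chi>0$ and to allowed normals, and integrated over $v'$ if $k=1$. It suffices to show that
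$$n^{kd-j}Q=o(m_n).\tag{A.5}$$

In (a), the part of a facet within $\delta\le4r$ of $v$ has area $O(\delta)$. In (b) with $j<d^2$, some facet has a new vertex, and by G2 it passes within $\delta$ of $v$, with $\|v-v'\|\le\delta$ and $\chi>0$, with probability $O(\delta)$. In both cases $Q\le Cn^{1-d-b/2}\log n$, which gives (A.5). In (b) and (c) with $j=d^2$, the bound $Q\le C$ suffices.

In (c), we need $Q=o(n^{j-3d/2-1})$. First let $j=1$. By G2, the hyperplane with the old vertex passes within $Cn^{-1/2}$ of $0$ with probability $O(n^{-1/2})$. Given this hyperplane, the point $v'$ on it and the other $d-1$ normals have joint density at most $CJ=O(n^{-1/2})$. Thus $\|v-v'\|\le\delta$ has restricted probability $O(\pi_n\delta^{d-1})$, and $Q=O(n^{-3d/2-b/2})$.

Now let $2\le j<d^2$, and let $g\ge1$ be the number of facets with a new vertex, so that $j\ge d(d-g)$. Condition on all vertices but one new vertex in each of these facets. By G2, the restricted probability of $\|v-v'\|\le\delta$ is at most $C\min(\delta,n^{-1/2})^g$. Summing over dyadic $\delta$ gives
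$$Q\le Cn^{1-d-g/2-b/2}\log n+Cn^{-g(d-1)}.$$
The first term is small enough because $j\ge2+(d-g)/2$. The second is small enough because $j+g(d-1)\ge d^2-d>3d/2+1$. □

### A.4. Proofs of the theorems

For either sample region, take each component that does not contain $0$ and choose in it a point nearest to $0$. Call this point a *tip*. W.o.p. all tips lie in $A$.

Both regions are unions of relatively open faces of the arrangement of data hyperplanes. A tip $v$ is therefore the orthogonal projection of $0$ on the intersection of the data hyperplanes through $v$. The points $(1-s)v$ lie outside the region for small $s>0$. In particular, $N$ takes both values $\ge t$ and values $<t$ in every neighborhood of $v$.

**Proof of Theorem 3.1.** By G3 and the definition of $\chi$, a point counted in case (b) lies on no ridge and on no further facet. By (1) and $n_j^\pm\ge c_0n$, it is an isolated point of $D_n^\alpha$. Each point is counted at most $2^dd!$ times, and $\Upsilon=cn^{d(d-1)}$ with $c>0$. Lemma A.4 gives the lower bound.

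For the upper bound, let $v$ be a tip, and let $a$ be the least number of observations whose convex hull contains $v$. Since $N$ is not constant near $v$, we have $a\le d$. The flat that determines $v$ is cut from the affine hull of these $a$ points by at most $a-1$ data hyperplanes. Hence $v$ is one of boundedly many scale-equivariant functions of a set $V$ of at most $a+d(a-1)$ observations.

By G3, only $O(n^{d+1-a})$ simplices have $v$ on their boundary. So $0\le N(v)-t\le Cn^{d+1-a}$. By Lemma A.3, the expected number of such tips is at most
$$Cn^{a+d(a-1)}\,n^{d+1-a}\,n^{-d-1}=Cn^{d(a-1)}.\tag{A.6}$$
Summing over $a\le d$ completes the proof. The bound (A.6) applies equally to tips of $S_n^\alpha$. □

For the next two proofs, suppose that a tip $v$ of $S_n^\alpha$ lies on no ridge, and that the facets through it have linearly independent normals. Orient them so that $M_j=M(v,u_j)\ge0$. By (1), the cone $\{y:u_j\cdot(y-v)>0\text{ for all }j\}$ carries the largest value of $N$ among the cells adjacent to $v$. Near $v$ it therefore lies in $S_n^\alpha$, and it cannot contain a direction along which the norm decreases. Farkas' lemma and (A.1) give
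$$v\in\operatorname{cone}(u_1,u_2,\dots),\qquad u_j\cdot v\le C\eta\|v\|\quad\text{for all }j.\tag{A.7}$$

**Proof of Theorem 3.2.** First let $v\in A$ be an observation. Near $v$, the function $N$ is constant on the sectors between the segments issuing from $v$. Take a direction at an angle of at least $\pi/3$ from $-v$, and turn it toward $-v$ until the angle is $\pi/4$.

Each segment is crossed toward the side containing $0$, so by (A.1) it changes $N$ by at least $-n\eta$. W.o.p. at least $cn$ segments are met at angles between $\pi/3$ and $\pi/4$, and each raises $N$ by at least $cn$. The total change is positive. Hence a highest sector contains a direction within $\pi/3$ of $-v$, and $v$ is not a tip.

Any other point lies on at most two segments, by G3. Condition (A.7) is impossible with one segment. So consider two, and let $\pi-\tau$ be the angle between $u_1$ and $u_2$. By (A.7), both normals make an angle $\pi/2+O(\eta)$ with $v$, and $(u_1+u_2)\cdot v\ge c\tau$.

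Given the four endpoints, $M_1+M_2$ is, up to $O(1)$, a sum of independent bounded terms. Each is nonzero with probability $O(\tau)$, and the mean of the sum is at most $-cn\tau$. By Bernstein's inequality, w.o.p.
$$M_1+M_2\le-cn\tau/2+\log^2n$$
for all such pairs of segments. Since $M_1,M_2\ge0$, we obtain $\tau\le Cn^{-1}\log^2n$ and $M_j\le\log^2n$. Then (1) gives $N(v)=t+n+O(\log^2n)$.

The conditions on the angles are scale invariant. By G1, they hold together with $\|v\|\le2r$ with probability at most $C\eta(n^{-1}\log^2n)^2$. By Lemma A.3, the probability that a tip exists is at most
$$Cn^4\cdot w_0n^{-3}\cdot\eta\,n^{-2}\log^4n=Cn^{-1-b'/2}\log^5n.$$
The Borel–Cantelli lemma gives the last assertion. □

**Proof of Theorem 3.3** (*Upper bound*). By (A.6), tips on ridges contribute $O(n^{d(d-2)})=O(n^\nu)$.

Let $v$ be any other tip. By (1), it is the projection of $0$ on the intersection of the hyperplanes of the facets through $v$. Choose at most $d$ of these facets, with independent normals, that cut out this flat. Let $V$ be their vertex set. By G3, all facets through $v$ have their vertices in $V$.

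By (1), every adjacent cell has value at most $N(v)-\sum_j\min(n_j^+,n_j^-)$. By (A.1), the cell entered in the direction $-v$ falls short of this by $O(n\eta)$, and its value is less than $t$. Using (A.1) again, we see that $N(v)$ lies in an interval of length $Cn\eta$ determined by $V$. Lemma A.3 now shows that tips with $|V|\le d^2-(d+1)/2$ contribute $O(n^\nu\log n)$.

In the remaining case there are exactly $d$ chosen facets, with hyperplanes $H_1,\dots,H_d$, and $|V|=d^2-j$ with $j\le d/2$. At most $j$ vertices are shared between these facets. So any further facet with vertices in $V$ contains a vertex that belongs to just one chosen facet, say the $l$th. Given $H_l$ and all other observations, this vertex has a density on $H_l$ and does not affect $v$. The argument for G3 shows that almost surely no further facet passes through $v$. Thus (A.7) holds.

Let $\mathcal E$ be the scale-invariant event that (A.7) holds for some orientation. We claim that
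$$P(\mathcal E,\ \|v\|\le2r)\le C\eta^{d+1-2j}(\log n)^{d-1}.\tag{A.8}$$

Write $v$ as a nonnegative combination of the $u_l$, and relabel so that the first coefficient is largest. Taking inner products with $v$ shows that this coefficient is at least $c\|v\|/\eta$. Dividing by it, we obtain $\mu_1=1$ and $\mu_l\in[0,1]$ with
$$\Big\|\sum_l\mu_lu_l\Big\|\le C\eta,\qquad\sum_l\mu_l\,u_l\cdot v>0.$$
Together with (A.7), the second inequality gives $\mu_l|u_l\cdot v|\le C\eta$.

Round $\max(\mu_l,\eta)$ up to a power of two, $\bar\mu_l$. There are $O(\log^{d-1}n)$ possible outcomes. For each of them $\operatorname{dist}(0,H_l)\le C\eta/\bar\mu_l$, and $u_1$ lies within $C\eta$ of the parallelotope $-\sum_{l\ge2}[0,\bar\mu_l]u_l$. This neighborhood can be covered by $C\eta^{1-d}\prod\bar\mu_l$ balls of radius $\eta$. It is convex and contains $0$, so the unit vectors in it can be covered by $C\eta^{2-d}\prod\bar\mu_l$ such balls.

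Condition on the shared vertices, which makes the $H_l$ independent. If the $l$th facet has $k_l$ shared vertices, then $\sum k_l\le2j$. For $l\ge2$, the condition on $H_l$ has probability at most $C\eta^{1-k_l}/\bar\mu_l$; this is G1 if $k_l=0$ and is trivial otherwise. By G1 or G2, the probability that $u_1$ lies in a given ball of radius $\eta$ and $\operatorname{dist}(0,H_1)\le C\eta$ is at most $C\eta^{d-k_1}$ times a factor that is integrable by E. Multiplying these bounds proves (A.8).

By Lemma A.3, the remaining tips contribute at most
$$Cn^{d^2-j}\cdot n\eta\cdot n^{-d-1}\cdot\eta^{d+1-2j}(\log n)^{d-1}\le Cn^\nu(\log n)^{2d+1}.$$

(*Lower bound.*) *Step 1: many thin cones.* For a unit vector $e$, consider $d$-tuples $z$ of unit vectors in $e^\perp$ whose mutual inner products are within a small fixed distance of $-1/(d-1)$. Each has weights $\mu_j\ge c$ with $\sum\mu_j=1$ and $\sum\mu_jz_j=0$.

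Let $u_j$ be the unit vector in the direction $z_j+a_jn^{-1/2}e$. Put $G_j=n^{-1/2}M(0,z_j)$ and $c_1=r\beta'(0)$. In case (c) take
$$\Psi(e,u)=\mathbf 1\Big\{\max_j|a_j|\le1/\varepsilon,\ \sum_j\mu_ja_j>0\Big\}\prod_j\psi(G_j-c_1a_j),$$
and $\Psi=0$ for other $u$. Here $\psi$ is Lipschitz and nondecreasing, equal to $0$ below $2\varepsilon$ and to $1$ above $3\varepsilon$. In these coordinates
$$J\,du\asymp\pi_n\Big|\sum_j\mu_ja_j\Big|\,da\,dz.$$

The variable $\sum\mu_jG_j$ is a normalized sum of independent copies of $\sum\mu_j\operatorname{sign}(z_j\cdot X_1)$. When the projection of $X_1$ on $e^\perp$ points near $z_1$, this summand is close to $(2-d)/d$. Since $d\ge3$, its variance is bounded below. By the Berry–Esseen and Chebyshev inequalities, the conditions
$$\Big|\sum_j\mu_jG_j\Big|\ge4\varepsilon,\qquad\max_j|G_j|\le c_1/(2\varepsilon)$$
hold for each $(e,z)$ with probability at least $1-C\varepsilon-o(1)$.

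By Markov's inequality, with probability at least $1-C\varepsilon-o(1)$ they hold for half of all $(e,z)$ in measure. Replacing $z$ by $-z$ changes the sign of each $G_j$, so they hold with $\sum\mu_jG_j\ge4\varepsilon$ for a quarter. For these $(e,z)$ and small $\varepsilon$, we have $\Psi=1$ whenever $G_j-c_1a_j\in[3\varepsilon,3.5\varepsilon]$ for all $j$. Hence $\Upsilon\ge c(\varepsilon)n^\nu$, and Lemma A.4 gives
$$\liminf_nP\big(U\ge c(\varepsilon)n^\nu/2\big)\ge1-C\varepsilon,\tag{A.9}$$
with $C$ independent of $\varepsilon$.

Consider a crossing counted by $U$, with $e=v/\|v\|$. Then $\|v\|=r+o(1)$. The halfspaces that define $M_j=M(v,u_j)$ and $G_j$ differ by a set of probability $O(n^{-1/2})$. By Bernstein's inequality, w.o.p. for all such crossings,
$$n^{-1/2}M_j=G_j-c_1a_j+o(1)\ge\varepsilon.$$
Let $\mathcal C=\{y:u_j\cdot(y-v)\ge0\text{ for all }j\}$. By (1), near $v$ the value of $N$ lies in $[t,t+\varepsilon\sqrt n)$ in the interior of $\mathcal C$, and is less than $t$ in the other open orthants. Since $\sum\mu_ja_j>0$, all directions of $\mathcal C$ are within an angle $O(n^{-1/2})$ of $e$.

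*Step 2: few cones are disturbed.* Put $\sigma=n^{1/4-d}$. Call a counted crossing *spoiled* if another facet meets the ball $B(v,2\sigma)$ and either shares a vertex with the crossing or has its hyperplane within $\eta\log n$ of $0$.

Given the vertices of the crossing, G1, G2 and $\chi>0$ bound the expected number of such facets by
$$C(n^{d-1}\sigma+n^d\sigma\eta\log n)=o(1).$$
Apply Lemma A.2(i) with the vertices of the extra facet also fixed, and then (A.4) and Lemma A.1. The expected number of spoiled crossings is $o(n^\nu)$.

*Step 3: every cone is closed off.* Given the vertices of a crossing, call a facet on the other observations a *lid* if its normal satisfies $|u\cdot e|\ge1/2$ and it meets the segment $v+[\sigma/4,\sigma/2]e$ at distance at least $\sigma$ from its relative boundary. By the Blaschke–Petkantschin formula, a given facet is a lid with probability of exact order $\sigma$.

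For two distinct overlapping facets, choose in each a vertex not in the other, and apply G2 to both. The Cauchy–Schwarz inequality and G1 bound the probability that both are lids by
$$CE\min\big(1,\ \sigma+\sigma/\operatorname{dist}(v,W)\big)^2\le C\sigma^2\log n,$$
where $W$ is the flat spanned by $d-1$ observations.

Among $\lceil\sigma^{-1/d}\rceil$ observations, the number of lids thus has mean at least $c$ and a bounded second moment. It is positive with probability at least $c$. The sample contains $cn^{1/(4d)}$ disjoint groups of this size, so w.o.p. every crossing has a lid.

*Step 4: separation.* Take an unspoiled crossing. Let $\mathcal K$ be the open circular cone with apex $v$, axis $e$ and half-angle $\eta$. It contains $\mathcal C\setminus\{v\}$.

Follow the segment from $v$ to a generic point $y\in\mathcal K\cap B(v,2\sigma)$. Each facet that it crosses has its hyperplane at distance at least $\eta\log n$ from $0$, and is therefore crossed away from $0$. By (A.1), each such crossing lowers $N$. Thus $N(y)<t$ if $y\notin\mathcal C$. If $\|y-v\|\ge\sigma$, the segment crosses a lid, which lowers $N$ by at least $cn$, and again $N(y)<t$.

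It follows that $S_n^\alpha\cap\mathcal C\cap\bar B(v,\sigma)$ is open and closed in $S_n^\alpha$. It contains $v$, which is its unique point nearest to $0$. Distinct points $v$ therefore give distinct components. The result follows from (A.9) and Step 2. □

**Proof of Theorem 4.1.** By (1), and apart from a set of area zero, $\partial S_n^\alpha$ consists of the points of facets where
$$N(v)-n^-\ge t>N(v)-n^+$$
for one orientation. W.o.p. its area therefore equals $U$ in case (a), with $\Psi=1$ and the first choice of $I$. Here $\omega=\max(0,-\beta(u\cdot x))$, so (4) gives $\Upsilon=\kappa\operatorname{area}(\partial D^\alpha)$.

Similarly, $\operatorname{area}(\partial D_n^\alpha)=U/2$ with the second choice of $I$. Now $\omega=(1+|\beta(u\cdot x)|)/2$, which gives $\kappa^*$. Lemma A.4 proves the theorem for $\Sigma=I$.

For general $\Sigma$, use the weight $\Psi(u)=|\Sigma|^{1/2}\|\Sigma^{-1/2}u\|$, the factor by which $\Sigma^{1/2}$ changes area on $u^\perp$. By rotation invariance, $\int_{\|x\|=r}\omega\lambda\,dx$ does not depend on $u$. So $\Upsilon$ is multiplied by the spherical mean of $\Psi$, and so is the area of the population contour. □

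**Proof of Corollaries 4.1 and 4.2.** As $\alpha\uparrow2^{-d}$, we have $r\to0$. Then $\lambda_u$ tends uniformly to a positive constant, and $\beta_u\sim\beta'(0)r|u\cdot e|$. Thus $\kappa^*\to\infty$ and
$$\kappa\to\int|u\cdot e|\,du\Big/\int(u\cdot e)^2\,du,$$
which is the stated value.

In the bivariate normal case, $\iint_{s<y<s'}(s'-s)\varphi(s)\varphi(s')\,ds\,ds'=\varphi(y)$. For $u\cdot e=\cos\theta$, formula (2) gives $\lambda_u=2\varphi(r\cos\theta)^2\varphi(r\sin\theta)$. As a function of $\theta$, this is proportional to $\varphi(r\cos\theta)$. □

## Appendix B: Fine-scale behavior of the sample simplicial depth

For $U$-statistics with bounded kernels, Schein (2026) finds the order of the probabilities of windows of width $C/n$. We need much shorter windows, and two points at once.

The general method of isolating a linear part and expanding the remainder is familiar from Bickel, Götze and van Zwet (1986), Berkowitz (2018) and Sah and Sawhney (2022). Here we apply it to observations moved along rays from a second point $x'$, which leaves $N(x')$ unchanged. From Appendix A we use only Section A.1.

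**Theorem B.1.** *Assume* E, *and let* $0<b\le1/(60d(d+1))$. *Fix a bounded number of observations at arbitrary positions, and designate* $m=\lceil n^{7db}\rceil$ *of the others as movable. Let* $\mathcal F$ *be generated by the nonmovable observations and by the directions of the movable ones as seen from* $x'$. *Then*
$$E\big|E[e^{i\theta N(x)}\mid\mathcal F]\big|$$
*is negligible, uniformly in the fixed positions and in*
$$x\in A,\quad\|x'\|\le2r,\quad\delta=\|x-x'\|\ge n^{1-d-b},\quad n^{-d-b}/\delta\le|\theta|\le n^{-1/2+b}.$$

### B.1. Moving one observation

Assume $\theta>0$. Call the observations that are neither fixed nor movable the *environment*. Let $W(y)$ count the simplices that contain $x$ and have as vertices $y$ and $d$ points of the environment. Put $e_0=(x-x')/\delta$ and
$$\Delta=W(Y+\rho e_0)-W(Y),$$
where $Y$ is independent of the environment and $Y-x$ has density $\psi$.

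**Lemma B.1.** *One can choose* $\psi$, *uniformly bounded and with uniformly bounded support, and* $0<\rho\le\delta/2$ *with* $\theta n^{d-1}\rho\le n^{-1/2}$, *such that w.o.p.*
$$\Gamma:=E[1-\cos\theta\Delta\mid\text{environment}]\ge n^{-6db}.$$

**Proof.** For any $d$ points $y_1,\dots,y_d$, the set $\{y:x\in\operatorname{conv}(y,y_1,\dots,y_d)\}$ is a cone whose boundary lies in at most $d$ hyperplanes. Hence
$$P(\text{exactly one of }Y,\ Y+\rho e_0\text{ lies in this cone})\le C\rho.\tag{B.1}$$

For a set $K$ of $d-1$ points of the environment, call $x-\operatorname{cone}(K-x)$ a *wall*. Crossing a wall with normal $u$ changes $W$ by $\pm M(x,u)$, computed from the environment. Let $Q$ be the number of walls met by the segment $[Y,Y+\rho e_0]$. Then $|\Delta|\le nQ$ and, for $n^{-d}\le\rho\le1$,
$$EQ\le Cn^{d-1}\rho,\qquad EQ(Q-1)\le C(n^{d-1}\rho)^2\log n.\tag{B.2}$$
For the second bound, take $K\ne K'$ and choose in each a point not in the other. Given everything else, the two walls are met independently. By G2, each is met with probability at most $C\min(1,\rho/D)$, where $D$ is the distance from $Y$ to a flat of codimension two through $x$. Now use the Cauchy–Schwarz inequality and integrate over $Y$.

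*Case 1: $n\theta<n^{-b}$.* Let $g_x(y)=P(x\in\operatorname{conv}(y,X_1,\dots,X_d))$. This function is jointly continuous for $y\ne x$, and it is constant on open rays from $x$.

It is not constant on $\mathbf R^d\setminus\{x\}$. Indeed, translating the distribution by a vector of length $s$ changes it by $O(s)$ in total variation, since $f$ is unimodal along lines. If $g_x$ were constant, the linear term in the resulting change of $SD(x)$ would vanish. This would give $\nabla SD(x)=0$, contrary to (4).

Nor is $g_x$ invariant under translations along $e_0$. If it were, translating to infinity would give $g_x(y)=g_x(x+e_0)$ for almost every $y$. So some smooth, compactly supported density $\psi$ satisfies $\int g_x(x+y)\,\partial_{e_0}\psi(y)\,dy\ne0$. By compactness in $(x,e_0)$, finitely many such densities suffice to ensure $|E\Delta|\ge cn^d\rho$ for all $\rho$ below a fixed constant.

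Take $\rho=c_2n^{-d-b}/\theta$ with $c_2$ small. Then $c_2n^{1-d}\le\rho\le c_2\delta$. By (B.2), the variable $\xi=|\Delta|/(n^d\rho)$ satisfies $E\xi\ge c$ and $E\xi^2\le C\log n$. Therefore $E[\xi;\xi\le n^b]\ge c/2$. Since $\theta|\Delta|=c_2n^{-b}\xi$, it follows that $E\Gamma\ge cn^{-2b}$.

By (B.1), changing one point of the environment changes $\Gamma$ by at most $C\theta n^{d-1}\rho\le C/n$. McDiarmid's inequality gives $|\Gamma-E\Gamma|\le\eta$ w.o.p., which settles this case.

*Case 2: $n\theta\ge n^{-b}$.* Let $\psi$ be uniform on the unit ball, and let $\rho=n^{1-d-3db}$. Split the environment into a first part of size $n_1=\lceil n^{1-3b}\rceil$ and a second part. Let $\widetilde M(u)$ be the conditional mean of $M(x,u)$ given the second part, and put $\vartheta=\min(1,n\theta)$. By (A.1) for the first part, w.o.p.
$$\theta\sup_u|M(x,u)-\widetilde M(u)|\le\theta\sqrt{n_1}\log n=o(\vartheta).\tag{B.3}$$

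We claim that, for a small constant $c$, the set
$$\mathcal U=\{u:\operatorname{dist}(\theta\widetilde M(u),2\pi\mathbf Z)\ge c\vartheta\}$$
w.o.p. has measure bounded below. Choose a unit vector $e'\perp x$. Let $R$ rotate the plane spanned by $x$ and $e'$ through the angle $\tau=c_3\min(1,1/(n\theta))$, with $c_3$ small.

For $u$ in a small fixed cap about $e'$, the difference $\widetilde M(Ru)-\widetilde M(u)$ has mean of exact order $n\tau$ in modulus, and variance $O(n\tau)$. Also $n\tau\ge cn^{1/2-b}$. By Bernstein's inequality, w.o.p.
$$2c\vartheta\le\theta|\widetilde M(Ru)-\widetilde M(u)|\le1,$$
so that $u$ or $Ru$ belongs to $\mathcal U$. Fubini's theorem and Markov's inequality prove the claim.

A given wall with normal $u$ is met with probability at least $c\rho|u\cdot e_0|$ times its solid angle. The directions of the observations from $x$ have a density bounded below. For uniform directions, $u$ is uniform and independent of the solid angle. Hence, given a second part for which the claim holds, each wall from the first part is met and has its normal in $\mathcal U$ with probability at least $c\rho$.

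Let $\Gamma_1$ be the probability, given the environment, that some such wall is met. Let $\Gamma_2$ be the corresponding probability that $Q\ge2$. Bonferroni's inequality and (B.2) give
$$E[\Gamma_1\mid\text{second part}]\ge cn_1^{d-1}\rho\ge cn^{3b-6db},\qquad E\Gamma_2\le Cn^{-6db}\log n.$$
Changing a point of the first part changes $\Gamma_1$ by at most $Cn^{d-2}\rho\le C/n$. The same bound holds for $\Gamma_2$ and any point of the environment. By McDiarmid's inequality, w.o.p. $\Gamma_1-\Gamma_2\ge cn^{3b-6db}$.

If exactly one wall is met and its normal lies in $\mathcal U$, then (B.3) gives $1-\cos\theta\Delta\ge c\vartheta^2\ge cn^{-2b}$. Therefore $\Gamma\ge cn^{b-6db}$ w.o.p. □

### B.2. Moving many observations

**Proof of Theorem B.1.** With $\psi$ and $\rho$ from Lemma B.1, put
$$Y^*=x'+\frac\delta{\delta-\rho}(Y-x').$$
Seen from $x'$, the point $Y^*$ has the same direction as $Y$. Seen from $x$, it has the same direction as $Y+\rho e_0$.

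The densities of $Y$ and $Y^*$ are at most $Cf$. We can therefore generate each movable observation as follows. With a fixed positive probability it is *active*, and equals $Y_i$ or $Y_i^*$ according to a fair sign $s_i$. Otherwise it is drawn from the residual distribution. Let $\mathcal G$ be generated by everything except the signs. Since $\mathcal F\subset\mathcal G$, it suffices to prove the assertion for $\mathcal G$.

Up to a $\mathcal G$-measurable term,
$$N(x)=\frac12\sum_{i\text{ active}}s_i\Delta_i+\sum_BN_B.$$
Here $B$ ranges over the sets of between $2$ and $d+1$ observations outside the environment. The term $N_B$ counts the simplices containing $x$ whose vertices outside the environment are exactly $B$.

Call $(i,B)$ *bad* if $i\in B$ is active and, for some values of the other signs, flipping $s_i$ changes $\theta N_B$ by more than $n^{-1/4}$. In that case call $i$ bad too. By (B.1) and Markov's inequality, given everything except $Y_i$, the pair is bad with probability at most
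$$Cn^{1/4}\theta n^{d-1}\rho\le Cn^{-1/4}.$$

Fix an integer $p$. If more than $(d+1)p$ indices are bad, we can choose bad pairs $(i_1,B_1),\dots,(i_p,B_p)$ with $i_l\notin B_1\cup\dots\cup B_{l-1}$. Integrate successively over $Y_{i_p},\dots,Y_{i_1}$ and take a union bound. Since $m^{d+1}=O(n^{1/8})$, this event has probability at most
$$(Cm^{d+1}n^{-1/4})^p=O(n^{-p/8}).$$

Outside this event, condition also on the signs of the bad indices. Up to a constant, $\theta\sum_BN_B$ is then a polynomial $\Pi$ of degree at most $d+1$ in the remaining signs. The sum of the moduli of its coefficients is $O(m^{d+1}n^{-1/4})=O(n^{-1/8})$.

Expand $e^{i\Pi}$ to order $p$. Each resulting monomial involves at most $(d+1)p$ signs. Every other remaining sign contributes a factor of modulus
$$|\cos(\theta\Delta_i/2)|\le\exp\{-(1-\cos\theta\Delta_i)/4\}.$$
Consequently,
$$\big|E[e^{i\theta N(x)}\mid\mathcal G]\big|\le C_p\exp\Big\{-\frac14\sum_{i\text{ active}}(1-\cos\theta\Delta_i)\Big\}+C_pn^{-p/8}.$$
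Given the environment, the contributions of the $m$ movable observations are independent. The exponential therefore has conditional mean at most $e^{-cm\Gamma}$. By Lemma B.1, $m\Gamma\ge n^{db}$ w.o.p. Since $p$ is arbitrary, the theorem follows. □
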